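\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bom}{\boldsymbol{\omega}}
\allowdisplaybreaks[2]

\begin{document}

\title{A Short Proof of Near-Optimality for Two-Scale Stochastic Control of Multipoint Systems with Renewables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Base stations with renewable sources and leaky batteries can lower their bills by trading energy both ahead of time and in real time. Wang, Chen, Chen, Huang, and Giannakis proved that their two-scale online control (TS-OC) algorithm for this task is feasible and has optimality gap at most $M/V$, when the states are i.i.d., the parameters lie in a prescribed range, and the subproblems are solved exactly. We give a shorter, self-contained proof in the same setting. The gap follows from weak duality and one deterministic inequality obtained by completing a square. No relaxed problem, optimal stationary policy, or slot-by-slot drift estimate is needed. The proof allows dependent states within a planning interval, and gives a strictly smaller constant whenever the battery leaks. The benchmark is the best policy whose ahead-of-time purchases do not anticipate the real-time states of their own interval. An example shows that the bound fails if this restriction is dropped.
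\end{abstract}

\section{Introduction}

A coordinated multi-point (CoMP) downlink powered by a smart grid is operated on two time scales. Renewable energy is collected and wholesale purchases are fixed once every $T$ slots, whereas beamformers, real-time trades, and battery operations are chosen in every slot. The batteries couple all these decisions over time. Lyapunov optimization \cite{Neely} handles the coupling by using a shifted state of charge as a price for stored energy. It was applied to ideal batteries in \cite{Urg}, to leaky batteries in \cite{Qin}, and to two-scale control of data centers in \cite{Yao,Deng}.

Wang \emph{et al.} \cite{Wang} combined leakage and two time scales in the TS-OC algorithm. Their main result \cite[Theorem~1]{Wang} states that, for i.i.d.\ states and suitable parameters, TS-OC respects the battery limits and its average cost is within $M/V$ of the optimum. Here $V$ is a weight and $M$ is an explicit constant. Their proof of the cost bound has four stages. First, the problem is relaxed to one with time-averaged constraints. Second, an optimal stationary randomized policy for the relaxation is invoked; its existence proof is omitted, with a pointer to \cite[Theorem~4.5]{Neely}. Third, the drift is bounded slot by slot, and each queue is compared with its value at the start of the interval, which puts geometric weights on the costs. Fourth, the weights are removed by arguing that all slots of an interval have equal expectations.

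We know of no other proof of this theorem. The later paper \cite{Chen} quotes its lossless case, and the one-scale analysis of imperfect batteries in \cite{WangMa} also goes through a stationary policy. Recent work on leaky storage \cite{Asgari} concerns a different controller and its regret under adversarial arrivals.

The present paper replaces the four stages by two short lemmas. Its contributions are as follows.
\begin{itemize}
\item A whole interval is treated as a single step of the battery recursion. One completed square then bounds the effect of the outdated queue value on every sample path (Lemma~\ref{lem:drift}). This replaces the third and fourth stages.
\item TS-OC is compared with competing policies through a dual function, using only weak duality (Lemma~\ref{lem:dual}). This replaces the first and second stages.
\item The theorem of \cite{Wang} follows for the same exactly solved algorithm and the same parameter range, with a constant that is never larger (Theorem~\ref{thm:main}). The states need only be i.i.d.\ from one interval to the next.
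\item The information available to the benchmark is made precise. It may use any knowledge of the future, provided that each ahead-of-time purchase does not anticipate the real-time states of its own interval. A clause in \cite[Proposition~2]{Wang} admits full knowledge of the future; Section~\ref{sec:foresight} shows that this clause is false if read literally.
\end{itemize}

Several ingredients are borrowed. The view of queues as Lagrange multipliers is developed in \cite{Huang}. Identifying the expected Lagrangian of an online algorithm with a dual function, and then applying weak duality, is a standard argument; see \cite{Ribeiro,Balseiro}. The shift of the charging variable and the constants $M_B$ and $M_C$ below go back to \cite{Qin}. The feasibility proof is the threshold argument of \cite{Urg,Qin,Wang} in condensed form. What we add is Lemma~\ref{lem:drift} and its combination with duality on whole intervals. No result of these papers is used without proof.

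Section~II gives the model, and Section~III the algorithm. Section~IV contains the analysis, Section~V two examples, and Section~VI the conclusions.

\noindent\emph{Notation.} Vectors and matrices are in boldface. Transpose, conjugate transpose, Euclidean norm, and expectation are written $(\cdot)'$, $(\cdot)^H$, $\|\cdot\|$, and $\Ex$; also $[x]^+:=\max\{x,0\}$.

\section{System Models}

We use the model of \cite{Wang}, in which $I$ base stations (BSs) jointly serve $K$ users. Slots $t=0,1,\ldots$ are grouped into intervals $\mathcal{T}_n:=\{nT,\ldots,(n+1)T-1\}$, $n\ge 0$.

\subsection{Ahead-of-Time Energy Planning}

Interval $n$ starts with the slow state $\bxi_n^{\rm lt}:=(\alpha_n^{\rm lt},\beta_n^{\rm lt},\{A_{i,n}\}_i)$. It consists of a buying price, a lower selling price, and the harvested amounts. A plan $\bE[n]\in\mathcal{E}$ is then chosen, where $\mathcal{E}$ may be either $\mathbb{R}^I$ or $\mathbb{R}_+^I$. BS $i$ receives $E_i[n]/T$ in each slot of $\mathcal{T}_n$, and pays
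\[
G^{\rm lt}(E_i[n]):=\alpha_n^{\rm lt}[E_i[n]-A_{i,n}]^+-\beta_n^{\rm lt}[A_{i,n}-E_i[n]]^+ .
\]

\subsection{Transmissions and Real-Time Energy Balancing}

The fast state $\bxi_t^{\rm rt}:=(\alpha_t^{\rm rt},\beta_t^{\rm rt},\{\bh_{k,t}\}_k)$ consists of the real-time prices and the channels. The prices obey $\underline{\beta}\le\beta_t^{\rm rt}<\alpha_t^{\rm rt}\le\bar{\alpha}$ for finite constants $\underline{\beta}$ and $\bar{\alpha}$. The beamformers $\bw_k(t)$ must satisfy, for all $k$ and $i$,
\begin{align}
&\frac{|\bh_{k,t}^H\bw_k(t)|^2}{\sum_{l\ne k}|\bh_{k,t}^H\bw_l(t)|^2+\sigma_k^2}\ge\gamma_k \label{eq:sinr}\\
&P_{g,i}(t):=P_c+\sum_k\bw_k^H(t)\mathbf{B}_i\bw_k(t)\le P_g^{\max} \label{eq:pg}
\end{align}
where $\sigma_k^2$ is a noise power, $\gamma_k$ a quality target, $P_c>0$ a fixed consumption, and $\mathbf{B}_i$ the projection onto the antennas of BS $i$. For $t\in\mathcal{T}_n$, the battery charge $P_{b,i}(t)$ and the real-time purchase $P_i(t)\in\mathbb{R}$ must satisfy
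\begin{align}
&P_b^{\min}\le P_{b,i}(t)\le P_b^{\max} \label{eq:pb}\\
&P_i(t)=P_{g,i}(t)+P_{b,i}(t)-E_i[n]/T \label{eq:bal}
\end{align}
where $P_b^{\min}<0<P_b^{\max}$. The real-time purchase costs
\[
G^{\rm rt}(P_i(t)):=\alpha_t^{\rm rt}[P_i(t)]^+-\beta_t^{\rm rt}[-P_i(t)]^+ .
\]

\subsection{Energy Storage with Leakage}

With efficiency $\eta\in(0,1]$, the state of charge obeys
\begin{equation}\label{eq:C}
C_i(t+1)=\eta C_i(t)+P_{b,i}(t),\quad C^{\min}\le C_i(t)\le C^{\max}.
\end{equation}
Here $C^{\min}\ge0$, and $C_i(0)\in[C^{\min},C^{\max}]$ is given. Throughout, we write $S_\tau:=\sum_{j=0}^{\tau-1}\eta^j$ and
\begin{equation}\label{eq:kappa}
a:=\eta^T,\qquad S:=S_T,\qquad \kappa:=\frac{S}{1+a}.
\end{equation}

\section{Dynamic Resource Management Scheme}

Collect the states of interval $n$ in $\bom_n:=(\bxi_n^{\rm lt},\{\bxi_t^{\rm rt}\}_{t\in\mathcal{T}_n})$. Our probabilistic assumption is the following.

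\smallskip\noindent\textbf{(as1)} The blocks $\bom_0,\bom_1,\ldots$ are i.i.d.

\smallskip\noindent This includes the setting of \cite{Wang}, with independent i.i.d.\ slow and fast states. The cost of slot $t\in\mathcal{T}_n$ and the average cost over $N$ intervals are
\begin{align*}
\Phi(t)&:=\sum_{i=1}^I\Big[\frac1T G^{\rm lt}(E_i[n])+G^{\rm rt}(P_i(t))\Big]\\
J_N&:=\frac{1}{NT}\sum_{t=0}^{NT-1}\Ex\{\Phi(t)\}.
\end{align*}

Call a policy \emph{admissible} if it satisfies \eqref{eq:sinr}--\eqref{eq:C}, has integrable slot costs, and makes its plans ahead of time in the sense that
\begin{equation}\label{eq:na}
\bE[n]\text{ and }\bom_n\text{ are independent given }\bxi_n^{\rm lt},\quad\forall n.
\end{equation}
Under (as1), every causal policy satisfies \eqref{eq:na}, whether randomized or not. The real-time decisions of an admissible policy may depend on the entire future. The optimal cost is
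\begin{equation}\label{eq:opt}
\Phi^{opt}:=\inf_{\text{admissible policies}}\ \liminf_{N\to\infty}J_N .
\end{equation}

\subsection{Parameters and Virtual Queues}

As in \cite{Wang}, suppose that
\begin{equation}\label{eq:cond}
P_b^{\max}\ge(1-\eta)C^{\min},\quad V>0,\quad\Gamma^{\min}\le\Gamma\le\Gamma^{\max}
\end{equation}
where $V$ and $\Gamma$ are the parameters of the algorithm, and
\begin{align*}
\Gamma^{\min}&:=\max_{1\le\tau\le T}\{\eta^{-\tau}(S_\tau P_b^{\max}-C^{\max})\}-V\underline{\beta}\\
\Gamma^{\max}&:=\min_{1\le\tau\le T}\{\eta^{-\tau}(S_\tau P_b^{\min}-C^{\min})\}-V\bar{\alpha}.
\end{align*}
An upper bound on $V$ and a lower bound on $C^{\max}-C^{\min}$ are also listed in \cite{Wang}. We do not need to assume them separately.

For any policy, define
\[
Q_i(t):=C_i(t)+\Gamma,\qquad u_i(t):=P_{b,i}(t)+(1-\eta)\Gamma
\]
and $\bQ[n]:=\bQ(nT)$. The battery recursion becomes
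\begin{equation}\label{eq:Q}
\bQ(t+1)=\eta\bQ(t)+\bu(t).
\end{equation}
Constraints \eqref{eq:pb} and \eqref{eq:C} give $u_i^2(t)\le M_B$ and $Q_i^2(t)\le M_C$, with
\begin{align*}
M_B&:=\max_{p\in\{P_b^{\min},P_b^{\max}\}}[p+(1-\eta)\Gamma]^2\\
M_C&:=\max_{c\in\{C^{\min},C^{\max}\}}(c+\Gamma)^2 .
\end{align*}

\subsection{Two-Scale Online Control Algorithm}

For $\bq\in\mathbb{R}^I$, the Lagrangian of interval $n$ is
\begin{equation}\label{eq:L}
\mathcal{L}_n(\bq):=\frac1T\sum_{t\in\mathcal{T}_n}\big[V\Phi(t)+\bq'\bu(t)\big].
\end{equation}
Let $f(\bq,\bE,\bom_n)$ be its minimum over the real-time decisions subject to \eqref{eq:sinr}--\eqref{eq:bal}, when the plan is $\bE$. This minimization splits into one problem per slot:
\begin{equation}\label{eq:rt}
\min\ \sum_i\big[VG^{\rm rt}(P_i(t))+q_iP_{b,i}(t)\big]\quad\text{s.t. \eqref{eq:sinr}--\eqref{eq:bal}.}
\end{equation}
Averaging over the fast states gives
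\[
g(\bq,\bE,\bxi):=\Ex\{f(\bq,\bE,\bom_0)\mid\bxi_0^{\rm lt}=\bxi\}.
\]
In this notation, TS-OC acts as follows in interval $n$.
\begin{itemize}
\item \textbf{Planning:} choose $\bE^*[n]$ to minimize $g(\bQ[n],\cdot\,,\bxi_n^{\rm lt})$ over $\mathcal{E}$.
\item \textbf{Balancing and beamforming:} in each slot of $\mathcal{T}_n$, solve \eqref{eq:rt} with $\bq=\bQ[n]$ and plan $\bE^*[n]$.
\item \textbf{Queue updates:} apply \eqref{eq:Q} after each slot.
\end{itemize}
This is the algorithm of \cite{Wang}. The planning objective there is $T$ times ours, up to a term that does not depend on the decisions. As in the analysis of \cite{Wang}, the algorithm is taken to be well defined and exact.

\smallskip\noindent\textbf{(as2)} The subproblems of TS-OC have solutions, they are solved exactly, and the resulting slot costs are integrable.

\smallskip\noindent Ties may be broken by any measurable rule that uses the observations so far and independent randomization. A star marks the costs and Lagrangians of TS-OC.

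\section{Performance Analysis}

\subsection{Feasibility Guarantee}

TS-OC enforces every constraint except the battery limits. These follow from the choice of $\Gamma$.

\begin{proposition}\label{prop:feas}
Under \eqref{eq:cond}, every sample path of TS-OC satisfies $C^{\min}\le C_i(t)\le C^{\max}$ for all $i$ and $t$.
\end{proposition}
\begin{IEEEproof}
The argument is given in Appendix~\ref{app:feas}.
\end{IEEEproof}

\subsection{Asymptotic Optimality}

The Lagrangian \eqref{eq:L} is a cost term plus a queue term. The first lemma bounds the queue term from below, and the second bounds the optimized sum from above.

\begin{lemma}\label{lem:drift}
Let $x,u_0,\ldots,u_{T-1}$ be real numbers with $|u_j|\le b$. Put $y:=ax+\sum_j\eta^{T-1-j}u_j$ and $\bar u:=\frac1T\sum_ju_j$. Then
\begin{equation}\label{eq:drift}
\frac{y^2-x^2}{2S}-x\bar u\le\kappa b^2 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
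Write $y=ax+S\tilde u$. Then $\tilde u$ is a weighted mean of the $u_j$, so $|\tilde u|\le b$. In $\bar u-a\tilde u$, the coefficient of $u_j$ is $1/T-a\eta^{T-1-j}/S$. These coefficients sum to $1-a$, and they are nonnegative because $S\ge Ta$. Hence $\bar u=a\tilde u+(1-a)v$ for some $v$ with $|v|\le b$. After substitution the terms in $x\tilde u$ cancel, and $S=(1+a)\kappa$ gives
\begin{align*}
\frac{y^2-x^2}{2S}-x\bar u
&=\frac S2\tilde u^2-(1-a)\Big(\frac{x^2}{2\kappa}+xv\Big)\\
&\le\frac\kappa2\big[(1+a)\tilde u^2+(1-a)v^2\big]\le\kappa b^2
\end{align*}
where the first inequality uses $(x+\kappa v)^2\ge0$.
\end{IEEEproof}

Next, let $M_3:=I(1-\eta)M_C$, and define the dual function\footnote{All expectations below exist. Real-time prices, consumptions, and charges are bounded. Hence $\mathcal{L}_n(\bq)-f(\bq,\bE[n],\bom_n)$ is bounded when $\bq$ is, while $f$ and $g$ are continuous in $\bE$ and Lipschitz in $\bq$ with a deterministic constant. The infimum in \eqref{eq:D} can thus be taken over rational plans, and is measurable. It is integrable at $\bq=\bQ(0)$ by (as2), and therefore at every $\bq$.}
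\begin{equation}\label{eq:D}
D(\bq):=\Ex\Big\{\inf_{\bE\in\mathcal{E}}g(\bq,\bE,\bxi_0^{\rm lt})\Big\}.
\end{equation}

\begin{lemma}\label{lem:dual}
Assume (as1), (as2), and $V>0$. If $q_i^2\le M_C$ for all $i$, then $D(\bq)\le V\Phi^{opt}+M_3$.
\end{lemma}
\begin{IEEEproof}
Fix such a deterministic $\bq$ and any admissible policy. For every $n$,
\begin{align}
D(\bq)&\le\Ex\{g(\bq,\bE[n],\bxi_n^{\rm lt})\}\notag\\
&=\Ex\{f(\bq,\bE[n],\bom_n)\}\le\Ex\{\mathcal{L}_n(\bq)\}.\label{eq:chain}
\end{align}
The inequalities come from the definitions of $D$ and $f$, and the equality from \eqref{eq:na}. By \eqref{eq:Q},
\[
\bq'\bu(t)=\bq'[\bQ(t+1)-\bQ(t)]+(1-\eta)\bq'\bQ(t)
\]
and $|\bq'\bQ(t)|\le IM_C$ for all $t$. Averaging \eqref{eq:chain} over $n<N$ therefore gives
\[
D(\bq)\le VJ_N+\frac{2IM_C}{NT}+M_3 .
\]
Take the lower limit in $N$, and then the infimum over admissible policies.
\end{IEEEproof}

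At $\bq=\bQ[n]$, the two minimizations performed by TS-OC turn the two inequalities in \eqref{eq:chain} into equalities. The lemmas then add up to a bound for every horizon.

\begin{proposition}\label{prop:gap}
Under (as1), (as2), and \eqref{eq:cond}, for all $N\ge1$,
\[
J_N^*\le\Phi^{opt}+\frac{I\kappa M_B+M_3}{V}+\frac{\|\bQ(0)\|^2}{2SVN}.
\]
\end{proposition}
\begin{IEEEproof}
The argument is given in Appendix~\ref{app:gap}.
\end{IEEEproof}

\begin{remark}
The Lagrangian contains the plain mean $\bar u$ of the shifted charges, whereas the battery responds to their discounted mean $\tilde u$. In \cite{Wang} the two are reconciled in expectation, by the symmetry of the slots. Lemma~\ref{lem:drift} instead absorbs the mismatch into the negative term $-(1-a^2)x^2$ in $y^2-x^2$, which leakage itself provides. This is why neither the joint law of the fast states within an interval nor the tie-breaking rule matters. The constant in \eqref{eq:drift} is attained at $x=\kappa b$ and $u_j\equiv-b$.
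\end{remark}

\subsection{Main Theorem}

The constant of \cite{Wang} is $M:=M_1+M_2+M_3$, where, in the notation \eqref{eq:kappa},
\[
M_1:=\frac{IT(1-\eta)}{2\eta(1-a)}M_B,\qquad M_2:=\frac{I(T-S)}{1-a}M_B .
\]
At $\eta=1$ these are understood as limits, so that $M_1+M_2=ITM_B/2$.

\begin{theorem}\label{thm:main}
Under (as1), (as2), and \eqref{eq:cond}, TS-OC satisfies \eqref{eq:sinr}--\eqref{eq:C}, and with $\Phi^{opt}$ as in \eqref{eq:opt},
\begin{align*}
\Phi^{opt}&\le\liminf_{N\to\infty}J_N^*\le\limsup_{N\to\infty}J_N^*\\
&\le\Phi^{opt}+\frac{I\kappa M_B+M_3}{V}\le\Phi^{opt}+\frac MV .
\end{align*}
The last inequality is strict if $\eta<1$.
\end{theorem}
\begin{IEEEproof}
TS-OC is causal, so it is admissible by Proposition~\ref{prop:feas}. This gives the lower bound. In view of Proposition~\ref{prop:gap}, it remains to compare $I\kappa M_B$ with $M_1+M_2$. If $\eta=1$, then $\kappa=T/2$ and they are equal.

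Let $\eta<1$. Since $(1-\eta^j)(1-\eta^{T-j})\ge0$, we have $\eta^j+\eta^{T-j}\le1+a$ for $0\le j<T$. Summing over $j$ gives $(1+\eta)\kappa\le T$. Together with $(1+\eta)^2>4\eta$, this yields
\[
\frac{M_1+M_2}{IM_B}=\frac{\frac{T(1+\eta)}{2\eta}-S}{1-a}>\frac{2\kappa-(1+a)\kappa}{1-a}=\kappa
\]
as required.
\end{IEEEproof}

Two comments relate this statement to \cite[Theorem~1]{Wang}.
\begin{enumerate}
\item Average costs are written in \cite{Wang} as limits, whose existence is presupposed. Theorem~\ref{thm:main} bounds every limit point, and hence the limit whenever it exists.
\item The infimum in \eqref{eq:opt} may be restricted to any class of admissible policies that contains TS-OC, such as the causal ones. This can only increase $\Phi^{opt}$, so the upper bounds persist. The lower bound holds because TS-OC is in the class.
\end{enumerate}

\section{Numerical Examples}

This section is not needed for the proof of Theorem~\ref{thm:main}.

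\subsection{Size of the Constants}

The two upper bounds in Theorem~\ref{thm:main} differ only in the coefficient of $IM_B$. For $\eta=0.95$ and $T=5$, the values used in the tests of \cite{Wang}, it drops from about $2.68$ to $2.55$. For $\eta=0.95$ and $T=60$, it drops from about $44.55$ to $18.24$. For fixed $\eta<1$, the coefficient of \cite{Wang} grows linearly in $T$, whereas $\kappa<1/(1-\eta)$.

\subsection{A Benchmark with Full Foresight}\label{sec:foresight}

We show that \eqref{eq:na} cannot be deleted from the definition of $\Phi^{opt}$. Take one single-antenna BS and one user, with unit channel, noise power, and target. Let $P_c=11$ and $P_g^{\max}=12$, so that every slot consumes exactly $12$ units. Let
\begin{gather*}
T=2,\quad\eta=1,\quad P_b^{\max}=-P_b^{\min}=1,\\
C^{\min}=0,\quad C^{\max}=7,\quad A_{1,n}=0,\\
\alpha_n^{\rm lt}=3,\quad\beta_n^{\rm lt}=\beta_t^{\rm rt}=1
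\end{gather*}
and let $\alpha_t^{\rm rt}$ be i.i.d.\ uniform on $\{2,4\}$. The choice $V=1$, $\Gamma=-6$ satisfies \eqref{eq:cond} and the other parameter conditions of \cite{Wang}, and gives $M/V=1$. The planning objective is strictly decreasing for $E<0$ and strictly increasing for $E>26$, so (as2) holds.

Since $G^{\rm lt}(E)\ge3E$, $G^{\rm rt}(P)\ge\alpha_t^{\rm rt}P$, and $|\alpha_t^{\rm rt}-3|=1$, every policy satisfies, for $t\in\mathcal{T}_n$,
\[
\Phi(t)\ge12\alpha_t^{\rm rt}+\tfrac12(3-\alpha_t^{\rm rt})E_1[n]+3P_{b,1}(t)-1 .
\]
Under \eqref{eq:na}, the second term has conditional mean zero given $E_1[n]$. The charges $P_{b,1}(t)$ have bounded partial sums by \eqref{eq:C}. Thus every admissible policy, including TS-OC, has $\liminf_NJ_N\ge35$.

A planner who sees both real-time prices of the interval can leave the battery idle, choose $E_1[n]=0$ when both prices equal $2$, and choose $E_1[n]=24$ otherwise. Its average cost is $\frac14\cdot24+\frac34\cdot36=33$. The gap to this planner is at least $2>M/V$, so no causal algorithm meets the bound against full foresight.

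\section{Conclusions}

For states that are i.i.d.\ across intervals, the optimality gap of exactly solved TS-OC follows from two facts. Its expected Lagrangian equals the expected dual function, which weak duality bounds. Its queue term telescopes up to a constant on every sample path. Together with the usual threshold argument for feasibility, these facts prove the main theorem of \cite{Wang} against all policies that plan ahead of time, with a smaller constant for leaky batteries. The error caused by estimating the plan from finitely many samples is not addressed here.

\appendices

\section{Proof of Proposition~\ref{prop:feas}}\label{app:feas}

Put $c^-:=-V\bar\alpha-\Gamma$ and $c^+:=-V\underline{\beta}-\Gamma$. The bounds on $\Gamma$ in \eqref{eq:cond} say exactly that, for $1\le\tau\le T$,
\begin{equation}\label{eq:box}
\eta^\tau c^++S_\tau P_b^{\max}\le C^{\max},\quad
\eta^\tau c^-+S_\tau P_b^{\min}\ge C^{\min}.
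\end{equation}
By induction on $n$, it suffices to assume $c:=C_i(nT)\in[C^{\min},C^{\max}]$ and to bound $C_i(nT+\tau)$ for $1\le\tau\le T$. By \eqref{eq:pb},
\begin{equation}\label{eq:reach}
\eta^\tau c+S_\tau P_b^{\min}\le C_i(nT+\tau)\le\eta^\tau c+S_\tau P_b^{\max}.
\end{equation}
Eliminate $P_i(t)$ from \eqref{eq:rt} using \eqref{eq:bal}. As $q_i=c+\Gamma$, the objective is piecewise linear in $P_{b,i}(t)$ with slopes in $[c-c^+,\,c-c^-]$, and \eqref{eq:pb} is the only constraint on this variable.

\emph{Upper limit.} If $c\le c^+$, use \eqref{eq:box} and \eqref{eq:reach}. If $c>c^+$, all slopes are positive, so $P_{b,i}(t)=P_b^{\min}$ throughout $\mathcal{T}_n$. Each slot then preserves the limit, since $\eta C^{\max}+P_b^{\min}\le C^{\max}$.

\emph{Lower limit.} If $c\ge c^-$, use \eqref{eq:box} and \eqref{eq:reach}. If $c<c^-$, all slopes are negative, so $P_{b,i}(t)=P_b^{\max}$ throughout $\mathcal{T}_n$. Each slot then preserves the limit, since $\eta C^{\min}+P_b^{\max}\ge C^{\min}$ by \eqref{eq:cond}.\hfill$\blacksquare$

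\section{Proof of Proposition~\ref{prop:gap}}\label{app:gap}

Under TS-OC, $\bQ[n]$ is determined by the earlier blocks and the tie-breaking randomization, which are jointly independent of $\bom_n$. The plan $\bE^*[n]$ uses, in addition, only $\bxi_n^{\rm lt}$. Hence
\begin{align*}
\Ex\{\mathcal{L}_n^*(\bQ[n])\}
&=\Ex\{f(\bQ[n],\bE^*[n],\bom_n)\}\\
&=\Ex\{g(\bQ[n],\bE^*[n],\bxi_n^{\rm lt})\}\\
&=\Ex\{D(\bQ[n])\}\le V\Phi^{opt}+M_3 .
\end{align*}
The first equality is the real-time rule. The second follows by conditioning on $(\bQ[n],\bE^*[n],\bxi_n^{\rm lt})$. The third uses the planning rule and the independence of $\bQ[n]$ and $\bxi_n^{\rm lt}$. The inequality is Lemma~\ref{lem:dual}, which applies to every value of $\bQ[n]$ by Proposition~\ref{prop:feas}.

Now apply Lemma~\ref{lem:drift} with $x=Q_i[n]$, $u_j=u_i(nT+j)$, and $b=\sqrt{M_B}$. By \eqref{eq:Q}, $y=Q_i[n+1]$. Summing over $i$ gives
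\begin{multline*}
\frac VT\sum_{t\in\mathcal{T}_n}\Phi^*(t)+\frac{\|\bQ[n+1]\|^2-\|\bQ[n]\|^2}{2S}\\
\le\mathcal{L}_n^*(\bQ[n])+I\kappa M_B .
\end{multline*}
Take expectations, average over $n<N$, and drop the nonnegative term $\Ex\|\bQ[N]\|^2/(2SN)$. This leaves
\[
VJ_N^*-\frac{\|\bQ(0)\|^2}{2SN}\le V\Phi^{opt}+M_3+I\kappa M_B
\]
which is the claim.\hfill$\blacksquare$

\end{document}
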